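# Term-by-term Comparison of Bayes Predictors: Is the Remainder Absolutely Summable?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

If one prior is at least $\kappa$ times another, its cumulative Kullback risk is larger by at most $\log 1/\kappa$. We ask whether the differences of the individual risks are absolutely summable. In smooth families this is a question about the remainder left when $k/2n$ is subtracted from the risk. For a generic continuous tilt of a non-atomic prior, the absolute differences have infinite sum at almost every parameter. In parametric problems the largest prior average of the first $N$ terms has order $\sqrt{\log N}$. Nevertheless, if the reference prior is doubling on Kullback balls, there is always a parameter at which the whole sum is at most a constant times $\log 1/\kappa$. No smoothness of the model or of either prior is needed. The proof extends Bourgain's theorem on radial variation to doubling metric spaces. Without doubling the conclusion fails: in a normal means problem we construct two priors, with continuous ratio arbitrarily near one, for which the sum is infinite at every parameter.

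*Keywords:* PREDICTIVE DENSITY; INDIVIDUAL KULLBACK RISK; CHOICE OF PRIOR; DOUBLING MEASURE; RADIAL VARIATION.

## 1. INTRODUCTION

Barron (1999) proposes choosing a prior through the shape of its cumulative Kullback risk. Tilting Jeffreys' prior by $e^{-a(\theta)}$ produces the risk $(k/2)\log N+a(\theta)+\text{constant}+o(1)$. He observes that the individual risk is then $k/2n$ with a summable remainder. In the discussion Ghosh doubts that cumulative risk is the relevant quantity, since one often cares about a particular prediction.

The cumulative expansion shows that the series of remainders converges. It does not show that the series converges absolutely. If it does, the tilt has a bounded effect on any collection of predictions. If it does not, $a(\theta)$ is the balance between an infinite gain at some times and an infinite loss at others. This paper determines which is the case.

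The second alternative is the rule. It holds at almost every $\theta$ for a generic continuous $a$, and we find the order of growth of the prior average (Theorems 1 and 2). In a nonparametric problem it can hold at every $\theta$ (Theorem 3).

Our main result is that it cannot hold at every $\theta$ in a parametric problem (Theorem 4). If the reference prior $W$ is doubling and $W'\ge\kappa W$, then at some $\theta$ the absolute differences of the risks have sum at most $C\log 1/\kappa$. This order in $\kappa$ is best possible. In smooth families the parameters with a finite sum form a set of full Hausdorff dimension, even when it has measure zero.

The statistical background is the cumulative expansion of Clarke and Barron (1990) and the efficiency bound of Barron and Hengartner (1998). The expansions of Komaki (1996) and Hartigan (1998) give remainders of order $n^{-2}$, but they require a smooth prior. Wu and Verdú (2011) found oscillation of the prior average of squared error for self-similar priors.

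The closest mathematical work concerns harmonic functions. Rudin (1955) showed that a bounded analytic function can have infinite variation on almost every radius. Bourgain (1993a,b) showed that there is always a radius of finite variation, for these functions and for positive harmonic functions. Mozolyako and Havin (2017) and Müller and Riegler (2020) extended this to smooth and to Lipschitz domains, and Jones and Müller (1997) gave a version for Bloch functions.

We borrow Bourgain's idea of perturbing a transition kernel by the sign of an increment, in the form developed by Mozolyako and Havin. Their argument uses the semigroup property and Harnack inequality of the Poisson kernel. Here neither is available, and the risk is nonlinear in the prior. Our nonparametric example uses the orthogonal increments by which Jones (1979) obtained infinite variation for vector-valued functions. The new step is to make them work for a single real function.

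## 2. PRELIMINARIES

### 2.1. *Individual and Cumulative Risk*

Let $X_1,X_2,\ldots$ be i.i.d. on a standard Borel space, with a positive, jointly measurable density $p_\theta$. Distinct parameters give distinct distributions. The parameter set $\Theta$ is compact in the Hellinger metric $d$, where $d^2(\theta,\eta)=1-\int\sqrt{p_\theta p_\eta}\le1$. Closed balls are written $B(\theta,\rho)$.

A prior $W$ with support $\Theta$ has mixture density $m(X^n)$ and predictive density $\hat p_n$. Its posterior density with respect to $W$ is $\pi_n(\eta)=p_\eta(X^n)/m(X^n)$. The individual and cumulative risks are

$$r_n(\theta)=E_\theta D(p_\theta,\hat p_n),\qquad R_N(\theta)=\sum_{n=0}^{N-1}r_n(\theta).$$

Primes denote the same objects for a second prior $W'$ on $\Theta$. Let

$$F_n=\frac{m'(X^n)}{m(X^n)}=\int\pi_n\,dW',\qquad \Delta_n=F_{n+1}-F_n .$$

The chain rule gives

$$r_n-r_n'=E_\theta\log(1+\Delta_n/F_n),\qquad R_N-R_N'=E_\theta\log F_N. \tag{1}$$

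If $W'\ge\kappa W$, then $F_N\ge\kappa$, and hence for all $\theta$ and $N$

$$R_N'(\theta)-R_N(\theta)\le\log 1/\kappa. \tag{2}$$

This covers bounded tilts of $W$. It also covers an even mixture of $W$ with an arbitrary subjective prior, as suggested in Barron's reply to the discussion. Our subject is

$$V_N(\theta)=\sum_{n=0}^{N-1}|r_n'(\theta)-r_n(\theta)|,\qquad V(\theta)=\lim_N V_N(\theta).$$

### 2.2. *Betting on Selected Races*

Two gamblers with priors $W$ and $W'$ watch every race, but bet only on a finite set $S$ of races fixed in advance. Their expected log wealths differ by $\sum_{n\in S}(r_n'-r_n)$. The supremum of the absolute difference over $S$ lies between $V/2$ and $V$. So $V(\theta)$ is finite exactly when the choice between the priors has a bounded effect on all schedules.

### 2.3. *Conditions*

Write $\|\cdot\|_q$ for the $L_q$ norm when the data follow $p_\theta$. We assume throughout that

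$$\|p_{\eta'}(X)/p_\eta(X)-1\|_{16}\le A\,d(\eta,\eta')\quad\text{for all }\theta,\eta,\eta'. \tag{M}$$

This holds for compact families of positive distributions on a finite alphabet, and for small compact sets interior to an exponential family. It also holds for every compact set of means $\theta\in\ell_2$ in the normal sequence model $X=\theta+Z$. Since

$$0\le z-1-\log z\le|z-1|\,|z^{-1}-1|, \tag{3}$$

we have $2d^2\le D(p_\theta,p_\eta)\le A^2d^2$. Thus all risks are finite, and Kullback balls are comparable to Hellinger balls.

The prior $W$ is *doubling* if

$$W(B(\theta,2\rho))\le A\,W(B(\theta,\rho))\quad\text{for all }\theta\in\Theta,\ \rho>0. \tag{D}$$

Examples are Jeffreys' prior on a cube in a smooth family, and any prior with $W(B(\theta,\rho))\asymp\rho^k$, whether or not $k$ is an integer. With $s=\log_2A$, condition (D) gives

$$W(B(\theta,\rho'))\le A\{(\rho'+d(\theta,\eta))/\rho\}^s\,W(B(\eta,\rho))\quad\text{for }\rho\le\rho'. \tag{4}$$

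The letters $C$, $c$ and $b$ denote positive constants that may change from line to line. They depend only on the constants in the hypotheses on the model and on $W$.

## 3. THE POSTERIOR UNDER A DOUBLING PRIOR

We need moment bounds of the kind used by Ibragimov and Hasminskii (1981). Fix $\theta$ and $n\ge1$. Put $X=X_{n+1}$ and

$$u(\eta)=\sqrt n\,d(\theta,\eta),\qquad \omega=W(B(\theta,n^{-1/2})),\qquad S(\eta)=p_\eta(X)/\hat p_n(X)-1 .$$

**Lemma 1:** *Assume (D), and write $u=u(\eta)$, $u'=u(\eta')$. Then*

(a) $\|\omega\pi_n(\eta)\|_8\le Ce^{-bu^2}$;

(b) $\|\omega\pi_n(\eta)-\omega\pi_n(\eta')\|_4\le C\sqrt n\,d(\eta,\eta')\,(e^{-bu^2}+e^{-bu'^2})$;

(c) $\|S(\eta)\|_8\le C(1+u)/\sqrt n$ *and* $\|S(\eta)-S(\eta')\|_4\le Cd(\eta,\eta')$;

(d) $\|\hat p_n(X)/p_\theta(X)-1\|_8\le C/\sqrt n$ *and* $\|D(p_\theta,\hat p_n)\|_2\le C/n$.

*Proof of Lemma 1:* Let $\rho=1/\{\sqrt n(1+u)\}$ and $t=d(\eta,\eta')/\rho$. Suppose first that $t\le1$, and put $Y=p_{\eta'}/p_\eta$. By (M),

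$$|E_\theta Y-1|=|E_\eta(Y-1)(p_\theta/p_\eta-1)|\le Ct/n,\qquad \|Y-1\|_{16}\le Ct/\sqrt n .$$

The same bounds hold for $1/Y$. The binomial expansion gives $E_\theta Y^{\pm16}\le1+C/n$. Also $|E_\theta\log Y|\le Ct/n$ by (3), and $\|\log Y\|_{16}\le Ct/\sqrt n$.

For $L=\prod_{i\le n}Y(X_i)$ we obtain $\|L^{\pm1}\|_{16}\le C$. The Marcinkiewicz–Zygmund inequality gives $\|\log L\|_{16}\le Ct$. Since $|L-1|\le(1+L)|\log L|$, it follows that $\|L-1\|_8\le Ct$.

Now $1/\pi_n(\eta)\ge\int_{B(\eta,\rho)}L\,W(d\eta')$. By Jensen's inequality,

$$\pi_n(\eta)\le W(B(\eta,\rho))^{-2}\int_{B(\eta,\rho)}L^{-1}\,W(d\eta').$$

With (4) this yields $\|\omega\pi_n(\eta)\|_{16}\le C(1+u)^{2s}$. Next write $\pi_n(\eta)=\pi_n(\theta)p_\eta(X^n)/p_\theta(X^n)$. The Cauchy–Schwarz inequality gives

$$E_\theta(\omega\pi_n(\eta))^{1/4}\le C(1-d^2(\theta,\eta))^{n/2}\le Ce^{-u^2/2}.$$

Hölder's inequality between the moments of orders $1/4$ and $16$ proves (a).

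For (b), label the points so that $u\le u'$. If $t\le1$, use $\pi_n(\eta')-\pi_n(\eta)=\pi_n(\eta)(L-1)$. If $t>1$, use (a) and the triangle inequality. In either case the factor $1+u$ in $t$ is absorbed by decreasing $b$.

By Jensen's inequality and $z^{-1}-1\ge1-z$, both $|S(\eta)|$ and $|\hat p_n/p_\eta-1|$ are at most

$$\int\big(|p_\eta/p_{\eta'}-1|+|p_{\eta'}/p_\eta-1|\big)(X)\,\pi_n(\eta')\,W(d\eta').$$

As $X$ is independent of $X^n$, the $L_8$ norm of this integral is at most $C\omega^{-1}\int d(\eta,\eta')e^{-bu'^2}W(d\eta')$. By (4) this is at most $C(1+u)/\sqrt n$, which proves the first parts of (c) and (d). The second part of (c) follows from $S(\eta')-S(\eta)=(1+S(\eta))(Y(X)-1)$. The second part of (d) follows from (3) with $z=\hat p_n/p_\theta$. This completes the proof of Lemma 1.

As a function of $X_{n+1}$, the increment $\Delta_n$ has mean zero under $\hat p_n$. Therefore $E_\theta(\Delta_n|X^n)=E_\theta(\Delta_n(1-\hat p_n/p_\theta)|X^n)$, and (d) gives

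$$E_\theta\,|E_\theta(\Delta_n|X^n)|\le C\|\Delta_n\|_2/\sqrt{n+1}. \tag{5}$$

For $n=0$ this inequality is trivial.

## 4. SOME DIVERGENT SERIES

### 4.1. *Divergence at Almost Every Parameter*

**Theorem 1:** *Let $W$ be non-atomic, and let $W'$ be proportional to $e^{-a}W$. For all $a$ in a dense $G_\delta$ subset of $C(\Theta)$, we have $V(\theta)=\infty$ for $W$-almost every $\theta$.*

*Proof:* By (1), $V_N$ is the variation of the sequence $H_n(\theta)=E_\theta\log\int\pi_ne^{-a}dW$ over $0\le n\le N$. Let $U_M$ be the set of $a$ for which $W\{V_N>M\}>1-1/M$ for some $N$. By Baire's theorem it suffices to show that $U_M$ is open and dense.

Under bounded $W$-almost everywhere convergence of $a$, each $V_N$ converges pointwise. So $U_M$ is open. For density, fix a continuous $f=e^{-a}$ and $0<t<\frac12\min f$. It is enough to find a measurable $g$ with $|g|\le1$ such that $f+tg$ has the required property, since $g$ can then be approximated by continuous functions bounded by one.

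Take a sequence of independent fair signs defined on $(\Theta,W)$. The posterior mean of a bounded function $h$ tends to $h(\theta)$ as $n\to\infty$, by Doob's theorem. For fixed $n$, the posterior mean of $h$ times a sign far along the sequence tends to zero, since the signs tend weakly to zero. Both limits hold in $L_1$ of the joint law of parameter and data.

Fix an integer $L>1$, put $J=L^2$, and let $\epsilon>0$. Choose increasing times and distinct signs alternately, in the order $n_0,\xi_1,n_1,\ldots,\xi_J,n_J$. The two limits let us arrange the following at each time $n_i$, up to $L_1$ error $\epsilon$:

- The posterior means of $f$ and of all products of $\xi_1,\ldots,\xi_i$ equal their true values.
- The posterior means of all other products of distinct $\xi$'s are zero.

Let $g_i$ be the walk $(\xi_1+\cdots+\xi_i)/L$, stopped on reaching $\pm1$, and put $g=g_J$. This is a fixed polynomial in the signs, with conditional mean $g_i$ given the first $i$ of them. Hence $H_{n_i}-\log(f+tg_i)\to0$ in $L_1(W)$ as $\epsilon\to0$.

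By Kolmogorov's inequality, the walk takes more than $L^{3/2}$ steps with probability at least $1-L^{-1/2}$. On that event the variation of $\log(f+tg_i)$ is at least $t\sqrt L/(2\max f)$. Taking $L$ large and then $\epsilon$ small completes the proof.

### 4.2. *The Prior Average*

**Theorem 2:** *Suppose $W(B(\theta,\rho))\asymp\rho^k$ for $\rho\le1$, where $k>0$. For all sufficiently small $t$ and all sufficiently large $N$,*

$$c\,t\sqrt{\log N}\le\sup\int V_N\,dW\le C\,t\sqrt{\log N},$$

*where the supremum is over priors $W'=fW$ with $|f-1|\le t$.*

*Proof:* Write $f=1+tg$ with $t\le1/2$. Put $T_ng(\theta)=E_\theta\int\pi_ng\,dW$ and

$$\Lambda_N(g)=\sum_{n<N}\int|T_{n+1}g-T_ng|\,dW .$$

Under the joint law the $\Delta_n$ are martingale differences, so $\sum_n\int\|\Delta_n\|_2^2\,dW\le t^2$. By (1), (3) and (5),

$$|r_n-r_n'-E_\theta\Delta_n|\le Ct\|\Delta_n\|_2/\sqrt{n+1}+4\|\Delta_n\|_2^2 .$$

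Sum this bound and (5), using the Cauchy–Schwarz inequality. We obtain

$$\int V_N\,dW=t\Lambda_N(g)+O(t^2\sqrt{\log N}),\qquad\Lambda_N(g)\le C\sqrt{\log N}.$$

It remains to find $g$ with $\Lambda_N(g)\ge c\sqrt{\log N}$.

We use a partition of unity that is needed again in Section 6. Given $\rho$, take a maximal set of points $v$ at mutual distances greater than $\rho$. Normalize the functions $(1-d(\cdot,v)/3\rho)^+$ to have sum one, and call the results $\psi_v$. By (D), boundedly many are nonzero at any point. Hence $\psi_v$ vanishes outside $B(v,3\rho)$ and, for some $C_0\ge1$ depending only on $A$,

$$\psi_v\ge1/C_0\ \text{ on }B(v,2\rho),\qquad\sum_v|\psi_v(\eta)-\psi_v(\eta')|\le C_0\,d(\eta,\eta')/\rho. \tag{6}$$

Let $n_i=K^{4i}$ for a large integer $K$, and let $J$ be the largest integer with $n_J\le N$. At the radius $\rho=K^{-2i-1}$ form $s_i=\sum_v\pm\psi_v$, with all signs independent and fair. If $v$ is nearest to $\theta$, then Lemma 1(a) and (6) give

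$$T_{n_{i+1}}\psi_v(\theta)\ge1/C_0-C/K,\qquad T_{n_i}\psi_v(\theta)\le CK^{-k}.$$

Fix $K$ so that the difference is at least $1/(2C_0)$, and put $H=\sum_{i<J}(T_{n_{i+1}}-T_{n_i})s_i$. Khintchine's inequality gives $E|H(\theta)|\ge c\sqrt J$ for every $\theta$. Some choice of signs therefore has $\int|H|\,dW\ge c\sqrt J$.

The operators $T_n$ are symmetric on $L_2(W)$, and $|s_i|\le1$. So $g_0=\operatorname{sgn}H$ satisfies $\Lambda_N(g_0)\ge\int g_0H\,dW\ge c\sqrt J$. Taking $g=(g_0-\int g_0\,dW)/2$ completes the proof.

### 4.3. *Divergence at Every Parameter*

**Theorem 3:** *Let $0<t\le1/2$, and let $0\le\ell_N\to\infty$. In the normal sequence model there are a compact $\Theta\subset\ell_2$, a prior $W$ with support $\Theta$, and a prior $W'=fW$, with $f$ continuous and $|f-1|\le t$, such that*

$$V(\theta)=\infty\quad\text{and}\quad R_N(\theta)\le\ell_N+1\qquad\text{for every }\theta\in\Theta\text{ and every }N.$$

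Thus no unbounded bound on the cumulative risk, however slowly it grows, ensures a single point of absolute convergence.

For a finite set $G$ in a Euclidean space, with the uniform prior, let $T_\tau g(\theta)$ be the expectation under $\theta$ of the posterior mean of $g$ given $\sqrt\tau\,\theta+Z$. This is a Markov kernel on $G$, continuous in $\tau$. For a product of sets it is the product of the kernels.

**Lemma 2:** *For every $M$ there are a finite set $G$, a function $g$ on $G$ with mean zero and $|g|\le1$, and finitely many positive rational times, such that the variation of $T_\tau g(\theta)$ along these times is at least $M$ for every $\theta\in G$.*

*Proof of Lemma 2:* It suffices to obtain variation $M/13$ for each integer $M\ge2$. The parameter consists of slow bits, which are learned gradually, and fast bits, which are learned abruptly.

*Slow bits.* Represent $\sigma\in\Sigma=\{\pm1\}^M$ by the vector $(Q^{1-2i}\sigma_i)_{i\le M}$, where $Q$ is an integer, and call its kernel $U_\tau$. As $Q\to\infty$, the kernel at time $\tau_i'=2Q^{4i}$ tends to conditional expectation given the first $i$ bits, for $0\le i\le M$.

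Let $h^\sigma(\sigma')=(-1)^l$, where $l$ is the length of the common initial segment of $\sigma$ and $\sigma'$. Its conditional means at $\sigma$ are $(-1)^ie_i$, where $e_M=1$ and $e_i=(1-e_{i+1})/2$. Consecutive means differ by at least $1/2$. Fix $Q$ so that $U_{\tau_i'}h^\sigma(\sigma)$ has variation at least $M/3$ for every $\sigma$.

*Orthogonal steps.* The rows $\lambda_\sigma$ of $U_1$ are distinct probability vectors, since the mean of bit $i$ under $\lambda_\sigma$ has the sign of $\sigma_i$. So no two are proportional. By compactness, all rows but at most one are at least a fixed positive distance from any given line through the origin.

It follows that there is a $\beta>0$ with this property: for each $y\in\mathbb R^\Sigma$, some unit vector $e\perp y$ has $|\lambda_\sigma\cdot e|\ge\beta$ for all $\sigma$, with at most one exception. Indeed, for small $\beta$ a random unit vector orthogonal to $y$ does this with positive probability.

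Given signs $x_1,\ldots,x_L$, put $y_0=0$ and

$$y_i=y_{i-1}+\frac{x_i\,e(y_{i-1})}{12\sqrt L}.$$

The steps are orthogonal to the current position, so $|y_L|=1/12$. At most one $\sigma$ is the exception in more than half of the steps. Call it $\sigma^*(x)$, choosing arbitrarily if there is none. For every other $\sigma$, the sequence $\lambda_\sigma\cdot y_i$ has variation at least $\beta\sqrt L/24$. Fix $L$ to make this at least $M/6$. With one more sign $x_{L+1}$, define

$$g(x,\sigma)=\tfrac12\{y_L(\sigma)+x_{L+1}h^{\sigma^*(x)}(\sigma)\}.$$

Then $g$ has mean zero and $|g|\le1$.

*Fast bits.* We use the classical threshold for orthogonal signals. Represent $x_i$ by $x_i\sqrt{2t_i^{-1}\log K}$ times a coordinate vector of $\mathbb R^K$, the choice of coordinate being part of the parameter. Let $K\to\infty$. For $\tau>t_i$, the observed coordinate of largest magnitude identifies $x_i$ with probability tending to one.

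For $\tau<t_i$, let $Y$ be the likelihood ratio of the mixture over coordinates, given $x_i$, to pure noise. Take $1<p<\min(2,t_i/\tau)$. Under pure noise the von Bahr–Esseen inequality gives

$$E|Y-1|^p\le CK^{-(p-1)(1-p\tau/t_i)}\to0.$$

By symmetry among the coordinates, the kernel on $x_i$ therefore tends to complete averaging before time $t_i$, and to the identity after it.

Choose rational times

$$1=\tau_0<t_1<\tau_1<\cdots<t_L<\tau_L<t_{L+1}<2 .$$

Take $\tau_L$ close to one and then $K$ large. At every parameter, $2T_\tau g$ is then arbitrarily close to

$$\lambda_\sigma\cdot y_i\ \text{ at }\tau=\tau_i,\qquad U_{\tau}y_L(\sigma)+x_{L+1}U_{\tau}h^{\sigma^*(x)}(\sigma)\ \text{ at }\tau=\tau_i' .$$

If $\sigma\ne\sigma^*(x)$, the first sequence has variation at least $M/6$. If $\sigma=\sigma^*(x)$, the second has variation at least $M/3-2M/12=M/6$. This completes the proof of Lemma 2.

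*Proof of Theorem 3:* Take pairs $(G_j,g_j)$ from Lemma 2, with variation at least $M_j$ along $I_j$ times. Take weights $\epsilon_j>0$ such that

$$\sum\epsilon_j\le t,\qquad\sum\epsilon_jM_j=\infty,\qquad\sum\epsilon_j^2I_j<\infty .$$

To achieve this, for each $l\ge1$ share the weight $2^{-l}t$ equally among sufficiently many copies of the pair with $M=2^l$.

Let $\Theta=\prod_jN_j^{-1/2}G_j$, let $W$ be the product of the uniform priors, and let $f=1+\sum\epsilon_jg_j$. If the integers $N_j$ grow fast enough, $\Theta$ is compact in $\ell_2$ and $f$ is continuous.

On a finite set, a posterior mean tends to the true value as $\tau\to\infty$ and to the prior mean as $\tau\to0$. We can therefore choose the $N_j$ successively as follows. For the times $\tau$ of block $j$, the numbers $n=N_j\tau$ are integers exceeding those of earlier blocks. At these $n$, for every $\theta$,

$$E_\theta\Big|F_n-z_j-\epsilon_j\int\pi_ng_j\,dW\Big|\le\epsilon_j^2,\qquad z_j=1+\sum_{l<j}\epsilon_lg_l(\theta).$$

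Then $E_\theta\log F_n=\log z_j+\epsilon_jT_\tau g_j/z_j+O(\epsilon_j^2)$, with an absolute constant. By (1),

$$V(\theta)\ge\sum_j\big(\tfrac23\epsilon_jM_j-C\epsilon_j^2I_j\big)=\infty .$$

Finally use Barron's resolvability bound, $R_N(\theta)\le\log1/W(B)+N\sup_{\eta\in B}D(p_\theta,p_\eta)$. Let $B$ consist of the points that agree with $\theta$ in the first $j$ blocks. This gives

$$R_N\le\sum_{l\le j}\log|G_l|+\frac N2\sum_{l>j}\frac{(\operatorname{diam}G_l)^2}{N_l}.$$

Take the largest $j$ for which the first sum is at most $\ell_N$. Each $l$ then occurs in the second sum for only finitely many $N$. So $N_l$ may also be chosen large enough that its contribution is always at most $2^{-l}$. This completes the proof.

## 5. A TERM-BY-TERM BOUND

### 5.1. *Doubling Priors*

Under (D), the bound (2) survives the insertion of absolute values at some parameter, at the cost of a constant factor.

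**Theorem 4:** *Suppose $W$ is doubling, and let $W'$ be any prior on $\Theta$ with $W'\ge\kappa W$. Then there is a $\theta\in\Theta$ with*

$$\sum_{n=0}^\infty|r_n'(\theta)-r_n(\theta)|\le C\log1/\kappa,$$

*where $C$ depends only on the constant $A$ in (M) and (D). More precisely, for each $0<\epsilon\le1/8$ there is a probability measure $\nu$ with support $\Theta$ such that*

$$\int V\,d\nu\le\frac C\epsilon\log\frac1\kappa,\qquad\nu(B(\theta,\rho))\le C\rho^{-\epsilon}\,W(B(\theta,\rho))\quad\text{for all }\theta\text{ and }\rho\le1 .$$

The prior $W'$ may have an unbounded density, atoms, or a singular continuous part. By Theorem 1, $\nu$ must in general be singular with respect to $W$. By Theorem 3, condition (D) cannot be omitted. We do not know whether it can be omitted when $\Theta$ is finite-dimensional.

The order in $\kappa$ is sharp. Let $W$ be non-atomic and let $W'=\kappa W+(1-\kappa)\delta_{\theta_0}$, with $\kappa<1$. At $\theta\ne\theta_0$, Lemma 1(a) gives $F_N\to\kappa$ in mean, so $V(\theta)\ge\log1/\kappa$. At $\theta_0$, the risk $R_N'$ is bounded while $R_N\to\infty$, so $V(\theta_0)=\infty$.

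### 5.2. *The Remainder in Smooth Families*

Take the $N(\theta,I)$ family on a cube $\Theta\subset\mathbb R^k$. Jeffreys' prior $W$ is uniform. Direct integration gives

$$R_N(\theta)=\frac k2\log\frac N{2\pi e}+\log\operatorname{vol}\Theta-E_\theta\log P\{\bar X+Z/\sqrt N\in\Theta\mid\bar X\}.$$

At interior points the last term is exponentially small. There $r_n=k/2n+O(n^{-2})$, so $V(\theta)$ is finite exactly when $\sum_{n\ge1}|r_n'(\theta)-k/2n|$ is finite. The measures in Theorem 4 satisfy $\nu(B(\theta,\rho))\le C\rho^{k-\epsilon}$ and charge every open set. The mass distribution principle and Theorem 1 now give the following.

**Corollary:** *Let $W'$ be a prior on the cube that dominates a positive multiple of Jeffreys' prior. The set of $\theta$ at which $r_n'(\theta)-k/2n$ is absolutely summable meets every nonempty open subset of the cube in a set of Hausdorff dimension $k$. For a generic continuous tilt $a$, it has Lebesgue measure zero.*

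The argument applies to other families on a cube that satisfy (M). It requires that $d$ be comparable to Euclidean distance, that the density of $W$ be bounded above and below, and that $r_n=k/2n+O(n^{-2})$ in the interior.

## 6. PROOF OF THE TERM-BY-TERM BOUND

Lemma 3 finds parameters near which $W'$ is close to a multiple of $W$ at every scale, with summable relative errors. It uses only (D), and holds in any compact doubling metric measure space of diameter at most one. It is the extension of Bourgain's theorem mentioned in the introduction. Lemma 4 adapts it to functions with the decay found in Lemma 1.

With $C_0$ from (6), put $\delta=1/(104C_0)$, $\rho_j=\delta^j$ and $B_j=B(\theta,\rho_j)$. Test functions $\Phi$ on $\Theta$ take values in a Banach space.

**Lemma 3:** *For $0<\epsilon\le1/8$ there are a probability measure $\nu$, with the support and ball bound stated in Theorem 4, and measurable functions $c_j(\theta)\ge\kappa$ and $\gamma_j(\theta)\ge0$, with $c_0=1$, such that the following hold.*

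(i) *If $\Phi$ vanishes outside $B_j$, has norm at most one, and has Lipschitz constant at most $1/\rho_j$, then*
$$\Big\|\int\Phi\,d(W'-c_jW)\Big\|\le Cc_j\gamma_jW(B_j).$$

(ii) $|c_{j+1}-c_j|\le Cc_j\gamma_j$.

(iii) $\int\sum_{j\ge0}\gamma_j\,d\nu\le(C/\epsilon)\log1/\kappa$.

*Proof of Lemma 3:*

*Step 1: a chain and a martingale.* Let $\{\psi_v:v\in\mathcal N_j\}$ be the partition of unity (6) at radius $\rho_j$, and put $w_v=\int\psi_v\,dW$. Then $w_v\asymp W(B(v,\rho_j))$. Nodes at different levels are regarded as distinct, and $\mathcal N_0$ is a single root. Define

$$K(v,z)=\frac1{w_v}\int\psi_v\psi_z\,dW,\qquad v\in\mathcal N_j,\ z\in\mathcal N_{j+1}.$$

The Markov chain $v_0,v_1,\ldots$ with these transitions visits $v$ with probability $w_v$. Its step from level $j$ has length at most $3\rho_j+3\rho_{j+1}$. So from level $j$ onward it stays within $4\rho_j$ of $v_j$.

For a large $J$, put $\mu_v=\int\psi_v\,dW'/w_v$ on $\mathcal N_J$. Define $\mu$ on earlier levels by

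$$\mu_v=\sum_zK(v,z)\mu_z. \tag{7}$$

Then $\mu_v\ge\kappa$, and $\sum_{v\in\mathcal N_j}w_v\mu_v=1$ at each level.

Let $f_j=\sum_{v\in\mathcal N_j}\mu_v\psi_v$. The measure $f_jW$ arises from $W'$ by assigning mass to the nodes of level $J$, running the chain backward to level $j$, and spreading the mass at $v$ according to $\psi_vW/w_v$. No mass moves farther than $10\rho_j$. A diagonal subsequence in $J$ therefore gives numbers $\mu_v\ge\kappa$ satisfying (7) at all levels, with value one at the root. For these numbers $\int\Phi f_j\,dW\to\int\Phi\,dW'$ whenever $\Phi$ is Lipschitz.

Define the relative oscillation

$$o_v=\sum_zK(v,z)\,|\mu_z/\mu_v-1|\le2 .$$

*Step 2: steering the chain.* Let $s_{vz}=\operatorname{sgn}(\mu_z-\mu_v)$ and $\bar s_v=\sum_zK(v,z)s_{vz}$. The kernel

$$\tilde K(v,z)=K(v,z)\{1-\tfrac\epsilon2(s_{vz}-\bar s_v)\}$$

is Markov and lies between $(1-\epsilon)K$ and $(1+\epsilon)K$. By (7),

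$$\sum_z\tilde K(v,z)\mu_z/\mu_v=1-\epsilon o_v/2.$$

By Jensen's inequality, a step from $v$ decreases $\log\mu$ by at least $\epsilon o_v/2$ in expectation. Write $q_vw_v$ for the probability that the steered chain visits $v$. Since $\mu\ge\kappa$, summing over all levels gives

$$\sum_vq_vw_vo_v\le\frac2\epsilon\log\frac1\kappa. \tag{8}$$

Let $\nu$ be the law of the limit of the steered chain. Every node has positive probability, so $\nu$ has support $\Theta$.

*Step 3: nearby nodes have comparable weights.* We claim that

$$q_v\le2q_{v'}\quad\text{for }v,v'\in\mathcal N_j\text{ with }d(v,v')\le20\rho_j. \tag{9}$$

Put $h_j=\sum_{v\in\mathcal N_j}q_v\psi_v$. For $z\in\mathcal N_{j+1}$, the ratio of $q_z$ to $w_z^{-1}\int h_j\psi_z\,dW$ lies in $[1-\epsilon,1+\epsilon]$.

The claim is trivial at level zero. Assume it at level $j$, and let $z,z'\in\mathcal N_{j+1}$ have $d(z,z')\le20\rho_{j+1}$. Points $\eta,\eta'$ in the supports of $\psi_z,\psi_{z'}$ are at most $26\delta\rho_j$ apart. By (9), every $v\in\mathcal N_j$ with $\psi_v(\eta)+\psi_v(\eta')>0$ has $q_v\le2h_j(\eta')$. Hence (6) gives

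$$|h_j(\eta)-h_j(\eta')|\le52C_0\delta\,h_j(\eta')=\tfrac12h_j(\eta').$$

Thus $q_z/q_{z'}\le\frac32(1+\epsilon)/(1-\epsilon)<2$, which proves (9).

It follows that $q_v$ and $h_j(\eta)$ are within a factor two whenever $v\in\mathcal N_j$ and $d(v,\eta)\le17\rho_j$. The formula for $q_z$ and the bound on the movement of the chain then give

$$h_j\le3h_{j+1},\qquad h_j\le(1+\epsilon)^j,\qquad\nu(B(\eta,12\rho_j))\le Ch_j(\eta)W(B(\eta,\rho_j)). \tag{10}$$

Since $(1+\epsilon)^j\le\rho_j^{-\epsilon}$, this proves the ball bound for $\nu$.

*Step 4: the coefficients.* For $j\ge1$ let $z_j$ be a node of $\mathcal N_{j-1}$ nearest to $\theta$, with ties broken in a fixed order. Let $z_0$ be the root. Put $c_j=\mu_{z_j}$ and

$$\gamma_j=o_{z_j}+\frac1{W(B_j)}\sum_{l\ge j}\delta^{l-j}\sum_{v\in\mathcal N_l,\ d(v,\theta)\le12\rho_j}w_vo_v .$$

By (10), the $\nu$-integral of $\sum_jo_{z_j}$ is at most $C\sum_vq_vw_vo_v$. For $v\in\mathcal N_l$ and $j\le l$, (4) and (10) give

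$$\int\frac{1\{d(v,\theta)\le12\rho_j\}}{W(B(\theta,\rho_j))}\,\nu(d\theta)\le Ch_j(v)\le C3^{l-j}q_v .$$

Since $3\delta<1/2$, we may sum over $j\le l$. Then (8) proves (iii).

Suppose $j\ge1$, $v\in\mathcal N_j$ and $d(v,\theta)\le8\rho_j$. The support of $\psi_v$ lies in $B(z_j,2\rho_{j-1})$, so $K(z_j,v)\ge w_v/(C_0w_{z_j})$. Therefore

$$\sum_{v\in\mathcal N_j,\ d(v,\theta)\le8\rho_j}w_v|\mu_v-c_j|\le Cc_jo_{z_j}W(B_j). \tag{11}$$

For $j=0$ the left side is zero. Keeping only the term $v=z_{j+1}$ proves (ii).

*Step 5: proof of (i).* By (11), $\int_{B_j}|f_j-c_j|\,dW\le Cc_j\gamma_jW(B_j)$. For $l\ge j$ write

$$f_{l+1}-f_l=\sum_{v\in\mathcal N_l}g_v,\qquad g_v=\psi_v(f_{l+1}-\mu_v).$$

By (7), $\int g_v\,dW=0$. Also $\int|g_v|\,dW\le w_v\mu_vo_v$. Subtracting $\Phi(v)$ from $\Phi$ gives

$$\Big\|\int\Phi g_v\,dW\Big\|\le3\delta^{l-j}w_v\mu_vo_v ,$$

and the integral vanishes unless $d(v,\theta)\le4\rho_j$.

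Return to the unsteered chain and its martingale $M_l=\mu_{v_l}$. If $d(v_l,\theta)\le4\rho_j$, then the event $\mathcal E=\{d(v_j,\theta)\le8\rho_j\}$ occurs. So it remains to bound

$$E\,1_{\mathcal E}\sum_{l\ge j}\delta^{l-j}M_lo_{v_l}.$$

Let $\tau$ be the first $l\ge j$ with $M_l>2c_j$. Split this expectation into $S_1$, from $l<\tau$, and $S_2$, from $l\ge\tau$. On $\mathcal E$ the chain stays within $12\rho_j$ of $\theta$, so $S_1\le2c_j\gamma_jW(B_j)$.

Since $o_v\le2$, the martingale property gives $S_2\le4E\,1_{\mathcal E}1_{\{\tau<\infty\}}\delta^{\tau-j}M_\tau$. When $\tau$ is finite,

$$M_\tau\le2(M_\tau-c_j)\le2|M_j-c_j|+2\sum_{j\le l<\tau}|M_{l+1}-M_l| .$$

In the last sum $\delta^{\tau-j}\le\delta^{l-j}$, and $|M_{l+1}-M_l|$ has conditional mean $M_lo_{v_l}$ given the chain up to level $l$. Hence

$$S_2\le8E\,1_{\mathcal E}|M_j-c_j|+8S_1 .$$

The first term is bounded by (11). This proves (i) and completes the proof of Lemma 3.

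**Lemma 4:** *Fix $\theta$ and $j$, and put $e(\eta)=\exp\{-b\,d^2(\theta,\eta)/\rho_j^2\}$. Suppose*

$$\|\Phi(\eta)\|\le e(\eta),\qquad\|\Phi(\eta)-\Phi(\eta')\|\le\{e(\eta)+e(\eta')\}\,d(\eta,\eta')/\rho_j .$$

*Then*

$$\Big\|\int\Phi\,d(W'-c_jW)\Big\|\le C\beta_jW(B_j),\qquad\text{where }\beta_j=\sum_{i\le j}4^{i-j}c_i\gamma_i .$$

*Proof of Lemma 4:* Put $\zeta_0=1$ and $\zeta_{j+1}=0$. For $1\le i\le j$, let $\zeta_i$ be a cutoff with Lipschitz constant $2/\rho_i$, equal to one on $B(\theta,\rho_i/2)$ and zero outside $B_i$. Then $\Phi=\sum_{i\le j}\Phi_i$, where $\Phi_i=(\zeta_i-\zeta_{i+1})\Phi$.

Each $\Phi_i$ vanishes outside $B_i$. For $i<j$ it also vanishes on $B(\theta,\rho_{i+1}/2)$. Consequently

$$\sup\|\Phi_i\|+\rho_i\operatorname{Lip}\Phi_i\le t_{j-i},\qquad t_l=C\delta^{-l}\exp\{-b\,\delta^{2-2l}/4\}.$$

By (i) and (ii),

$$\Big\|\int\Phi_i\,d(W'-c_jW)\Big\|\le t_{j-i}W(B_i)\,(Cc_i\gamma_i+|c_i-c_j|)\le Ct_{j-i}W(B_i)\sum_{l=i}^jc_l\gamma_l .$$

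Now $W(B_i)\le C^{j-i}W(B_j)$, while $t_l$ decreases faster than any geometric sequence. Summing over $i$ completes the proof of Lemma 4.

*Proof of Theorem 4:* By (2),

$$V(\theta)\le\log1/\kappa+2\sum_n(r_n-r_n')^+ . \tag{12}$$

So we need only bound the gains of $W'$ over $W$.

Fix $\theta$, and let $\rho_j^{-2}\le n<\rho_{j+1}^{-2}$. Since $\int\pi_n\,dW=1$ and $\int\pi_nS\,dW=0$,

$$F_n-c_j=\int\pi_n\,d(W'-c_jW),\qquad\Delta_n=\int\pi_nS\,d(W'-c_jW).$$

Regard $\omega\pi_n$ and $\sqrt n\,\omega\pi_nS$ as functions of $\eta$ with values in $L_2(P_\theta^{n+1})$. By Lemma 1 and Hölder's inequality, both satisfy the hypotheses of Lemma 4 up to a constant factor. As $\omega\asymp W(B_j)$,

$$\|F_n-c_j\|_2+\sqrt n\,\|\Delta_n\|_2\le C\beta_j. \tag{13}$$

Given $X^n$, the gain is

$$D(p_\theta,\hat p_n)-D(p_\theta,\hat p_n')=E_\theta\{\log(1+\Delta_n/F_n)\mid X^n\}.$$

If $F_n\ge c_j/2$, it is at most $(2/c_j)|E_\theta(\Delta_n|X^n)|$. If $F_n<c_j/2$, it is at most $D(p_\theta,\hat p_n)$, and hence at most $(2/c_j)|F_n-c_j|D(p_\theta,\hat p_n)$. Taking expectations and using (5), (13) and Lemma 1(d), we get $r_n-r_n'\le C\beta_j/(nc_j)$. In any case $r_n-r_n'\le r_n\le C/n$.

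For $n=0$, we have $r_0-r_0'\le\|F_1-1\|_2\le C\gamma_0$ by (13). The sum of $1/n$ over each range $\rho_j^{-2}\le n<\rho_{j+1}^{-2}$ is bounded. Therefore

$$\sum_n(r_n-r_n')^+\le C\gamma_0+C\sum_j\min(1,\beta_j/c_j). \tag{14}$$

Let $\Gamma=\sum_j\gamma_j$ and $\bar c_j=\max_{i\le j}2^{i-j}c_i$. Call $j$ good if $\bar c_j=c_j$. For good $j$ we have $\beta_j/c_j\le\sum_{i\le j}2^{i-j}\gamma_i$. These indices contribute at most $2\Gamma$ to the last sum in (14).

For good $j\ge1$, (ii) gives $\bar c_j/\bar c_{j-1}\le c_j/c_{j-1}\le1+C\gamma_{j-1}$. For every other $j\ge1$, $\bar c_j/\bar c_{j-1}=1/2$. Since $\bar c_0=1$ and $\bar c_j\ge\kappa$, the number of indices that are not good is at most $(C\Gamma+\log1/\kappa)/\log2$.

Combining these bounds with (12) and (14), we have at every $\theta$

$$V(\theta)\le C\{\Gamma(\theta)+\log1/\kappa\}.$$

Integrating with respect to $\nu$ and using (iii) gives the stated bound on $\int V\,d\nu$. Taking $\epsilon=1/8$ gives a parameter with $V(\theta)\le C\log1/\kappa$. This completes the proof of Theorem 4.
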